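# Coordinatewise Use of Prior Information in Generalized Linear Models: Optimal Oracle Inequalities for the Prior LASSO

Claude

*Autonomous unpublished manuscript*

**Abstract**

The prior LASSO (pLASSO) fits a sparse generalized linear model to a weighted average of the observed responses and predictions made from prior information. Its oracle inequality is governed by the largest error of the prior, so one serious mistake removes the guaranteed gain over LASSO. This paper proposes the coordinatewise prior LASSO (cpLASSO), in which every predictor has its own data-determined weight. For $s$ predictors, the remainder $n^{-1}s\min(B_1^2,\log p)$ of the best-tuned pLASSO is reduced to $n^{-1}\sum_{j\le s}\min\{B_j^2,\log(ep/j)\}$, where $B_1\ge B_2\ge\cdots$ are the ordered errors of the prior. The leading constant is one, and no condition is added. In Gaussian regression with weakly correlated predictors the new rate is minimax optimal, while pLASSO can miss it by a factor of order $s$ under every tuning. For priors independent of the data, we attain the rate up to a small additive term without knowing the sparsity or the quality of the prior. For arbitrary data-dependent priors, such adaptation is impossible.

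**Keywords:** Adaptive estimation; Minimax rate; Oracle inequalities; Prior information

## 1 INTRODUCTION

A genetic association study is seldom the first on its disease. Earlier studies have reported variants and effect sizes, and these reports can compensate for a sample that is small relative to the number of markers. Their quality, however, is uneven. Most reported effects may be roughly right while a few are false discoveries or belong to a different population. An analyst would like to keep the reliable part and replace the rest.

Jiang, He and Zhang (2016) introduced pLASSO to bring such information into LASSO (Tibshirani, 1996). The prior information is converted into predicted responses, and one parameter $\eta$ sets their weight against the observed responses. Theorem 7 of that paper is an oracle inequality that improves on the LASSO rate when the prior is accurate for all predictors at once. Its tuning depends on the unknown error of the prior, and a justification of practical tuning was left open. Xu et al. (2026) extended pLASSO to several priors, with one weight per prior, and proved a weak oracle property.

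Other approaches use other forms of information. Friedlander et al. (2012) start from an estimated support, and Stokell and Shah (2021) from an ordering of the predictors. Takada and Fujisawa (2020) add an $L_1$ penalty centered at an earlier estimate. Transfer learning (Li, Cai and Li, 2022; Tian and Feng, 2023) has a minimax theory, but it requires source samples from nearby regression models. Zhou (2026) treats a fixed black-box predictor in nonparametric regression and measures its error by a single $L_2$ radius.

We keep the setting of Jiang et al. (2016), where the design is fixed and the prior predictions are arbitrary. Our proposal compares the prior with the data one predictor at a time, and limits their disagreement by a threshold that depends on its rank. Computationally, this adds one sorting step to a convex problem of LASSO type.

Theoretically, we make three contributions. First, we prove an oracle inequality in which each error of the prior is charged separately, and never at more than the price of learning from the data. Second, we show that this rate is optimal and is out of reach for pLASSO. Third, we give data-driven tuning rules with guarantees, and identify a case in which no such rule exists.

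## 2 COORDINATEWISE PRIOR LASSO

### 2.1 LASSO and Prior LASSO

Let $\mathbb X$ be a fixed $n\times p$ design with rows $X_i^T$ and columns $x_j$, scaled so that $\|x_j\|_2\le\sqrt n$. The responses $Y_i$ are independent, with densities proportional to $\exp\{y\theta_i-b(\theta_i)\}$, where $\theta_i=X_i^T\beta_0$ and $b$ is twice continuously differentiable. Write $\mu=EY$ and $\varepsilon=Y-\mu$. The loss and the excess risk are

$$L(\beta;y)=\frac1n\sum_{i=1}^n\{b(X_i^T\beta)-y_iX_i^T\beta\},\qquad \mathcal E(\beta)=L(\beta;\mu)-L(\beta_0;\mu).$$

The prior information is a vector $\hat Y^{\rm p}\in\mathbb R^n$, which may depend on $Y$. A response vector enters the loss only through its inner products with the predictors, so we set

$$U=\mathbb X^TY/\sqrt n,\qquad V=\mathbb X^T\hat Y^{\rm p}/\sqrt n,\qquad T=\mathbb X^T\mu/\sqrt n .$$

Given a parameter space $\mathbb B$, a vector $w\in\mathbb R^p$ and $t\ge0$, define

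$$\hat\beta(w,t)\in\arg\min_{\beta\in\mathbb B}\Big\{\frac1n\sum_{i=1}^nb(X_i^T\beta)-\frac{w^T\beta}{\sqrt n}+\frac{t}{\sqrt n}\|\beta\|_1\Big\}.\tag{1}$$

If there are several minimizers, we take the one of least Euclidean norm. A pair $(w,t)$ with no minimizer is omitted from any list of candidates. LASSO corresponds to $w=U$. The pLASSO estimator $\hat\beta^{\lambda,\eta}$ minimizes $L(\beta;Y)+\eta L(\beta;\hat Y^{\rm p})+\lambda\|\beta\|_1$. It corresponds to $w=(U+\eta V)/(1+\eta)$ and $t=\sqrt n\lambda/(1+\eta)$.

For a vector $v$, let $J(v)$ be its support and $|v|_{(j)}$ its $j$-th largest absolute entry. We also use

$$\|v\|_{(s)}^2=\sum_{j\le s}|v|_{(j)}^2,\qquad h_s(v)=\sum_{j>s}|v|_{(j)} .$$

### 2.2 Coordinatewise Prior LASSO

Fix $\alpha\in(0,1)$, let $\sigma$ be the noise constant of Condition A below, and put

$$\ell_j=\log\frac{3p}{j\alpha},\qquad \tau_j=\sigma\sqrt{\ell_j},\qquad j=1,\dots,p.$$

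Let $D=V-U$. Let $R_j$ be the rank of $|D_j|$ in decreasing order, with ties broken by index. Define

$$W_j=U_j+\operatorname{sign}(D_j)\min\{|D_j|,\ \tau_{\lceil R_j/2\rceil}\}.\tag{2}$$

The cpLASSO estimator is $\hat\beta^{t}=\hat\beta(W,t)$.

One can write $W_j=(U_j+\eta_jV_j)/(1+\eta_j)$ with $\eta_j\in(0,\infty]$. The prior is accepted in full where noise can explain its disagreement with the data, and its weight falls as the disagreement grows. No $\eta$ remains to be tuned.

With a constant threshold, (2) is a limited translation rule in the sense of Efron and Morris (1971); see also Bickel (1984). Thresholds that decrease with the rank are familiar from SLOPE (Bogdan et al., 2015). Here they act on the disagreement between two statistics, and the penalty is unchanged.

We measure the quality of the prior by

$$B_j=|V-T|_{(j)},\qquad \Psi_s=\sum_{j=1}^s\min(B_j^2,\tau_j^2).$$

The measure used by Jiang et al. (2016) is $B_1$.

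## 3 THEORETICAL PROPERTIES

Section 3.1 compares the oracle inequalities of pLASSO and cpLASSO. Section 3.2 gives lower bounds, and Section 3.3 treats tuning. The proofs are in the Appendix.

### 3.1 Oracle Inequalities

We use the restricted eigenvalue condition of Bickel, Ritov and Tsybakov (2009) and two regularity conditions.

**Condition RE$(r,c_0)$:** The following constant is positive:

$$\kappa(r,c_0)=\min_{|J|\le r}\ \min_{u\ne0,\ \|u_{J^c}\|_1\le c_0\|u_J\|_1}\frac{\|\mathbb Xu\|_2}{\sqrt n\|u_J\|_2}.$$

**Condition A:** One of the following holds.

- (i) $\max_{i,j}|X_{ij}|\le K$, $E|\varepsilon_i|^m\le m!M^m$ for all $i$ and $m\ge2$, and $\ell_1\le n$. In this case $\sigma=4M(1+K)$.
- (ii) $E\exp(x\varepsilon_i)\le\exp(\sigma^2x^2/8)$ for all $i$ and all real $x$.

**Condition B:** The set $\mathbb B$ is closed, convex and contains $\beta_0$. For some $\delta>0$, we have $b''(X_i^T\beta)\ge2\delta$ for all $i$ and all $\beta\in\mathbb B$.

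Condition E of Jiang et al. (2016), together with their assumption $\log p=o(n)$, gives A(i) for $\alpha=1/p$ and large $n$. The parameter space in their Condition F confines each $X_i^T\beta$ to a closed interval on which $b''\ge2\delta$, so it satisfies Condition B. Condition A(ii) holds with $\sigma=1$ in logistic regression and with $\sigma=2$ for standard normal errors. From now on $\kappa=\kappa(r,3)$. The scaling of the columns gives $\kappa\le1$.

We first recall the result to be improved.

**Theorem 1** (Jiang et al., 2016, Theorem 7). *Fix $\phi>0$. Assume Conditions E and F of that paper, RE$(r,3+4/\phi)$ and $\log p=o(n)$. Let $\lambda=An^{-1/2}(\sqrt{\log p}+\eta B_1)$ for a sufficiently large constant $A$. With probability tending to one,*

$$\mathcal E(\hat\beta^{\lambda,\eta})\le(1+\phi)\inf_{\beta\in\mathbb B,\ |J(\beta)|\le r}\Big\{\mathcal E(\beta)+\frac{C_\phi|J(\beta)|}{n\delta\kappa^2(r,3+4/\phi)}\cdot\frac{\log p+\eta^2B_1^2}{(1+\eta)^2}\Big\},\tag{3}$$

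*where $C_\phi=2A^2(2+\phi)^2/\{\phi(1+\phi)\}$.*

The infimum over $\eta$ of the last fraction is $B_1^2\log p/(B_1^2+\log p)$, which is at least $\frac12\min(B_1^2,\log p)$. Our main result is the following.

**Theorem 2.** *Assume Conditions A, B and RE$(r,3)$. With probability at least $1-\alpha$, the following holds simultaneously for all $\hat Y^{\rm p}\in\mathbb R^n$ and all $1\le s\le r$. If*

$$t\ge t_s:=\min\Big\{8\min(B_1,\tau_1),\ \frac{28}{\kappa}\sqrt{\frac{\Psi_s}{s}}\Big\},$$

*then $\hat\beta^t$ exists, and every $\beta\in\mathbb B$ with $|J(\beta)|\le s$ satisfies*

$$\mathcal E(\hat\beta^t)+\frac{t}{4\sqrt n}\|\hat\beta^t-\beta\|_1\le\mathcal E(\beta)+\frac{st^2}{n\delta\kappa^2}.\tag{4}$$

*Moreover, the choice $t=8\min(B_1,\tau_1)$ gives*

$$\mathcal E(\hat\beta^t)\le\inf_{\beta\in\mathbb B,\ |J(\beta)|\le r}\Big\{\mathcal E(\beta)+\frac{64|J(\beta)|\min(B_1^2,\tau_1^2)}{n\delta\kappa^2}\Big\},\tag{5}$$

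*and the choice $t=t_s$ gives*

$$\mathcal E(\hat\beta^t)\le\inf_{\beta\in\mathbb B,\ |J(\beta)|\le s}\mathcal E(\beta)+\frac{784}{n\delta\kappa^4}\sum_{j=1}^s\min\Big\{B_j^2,\ \sigma^2\log\frac{3p}{j\alpha}\Big\}.\tag{6}$$

Take $\alpha=1/p$. Up to the constant in the remainder, (5) is then (3) at the best $\eta$, with leading constant one and a weaker eigenvalue condition. The improvement in rate is (6). Its additional factor $\kappa^{-2}$ causes no loss relative to (5), because $t_s$ is the smaller of two levels. Three cases show what (6) provides.

*An uninformative prior.* We always have $\Psi_s\le2s\tau_s^2$. With $\alpha=s/p$, this gives the rate $s\log(ep/s)/n$ that is optimal without prior information (Bellec, Lecué and Tsybakov, 2018; Abramovich and Grinshtein, 2019).

*A few gross errors.* If all but $m$ errors are at most $\bar B$, then $\Psi_s\le2m\tau_m^2+s\bar B^2$. For one gross error and bounded $\bar B$, the remainder is of order $(s+\log p)/n$, against $s\log p/n$ in (3).

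*Decaying errors.* If $B_j\le\bar B+\sqrt n\,h/j$ and $\alpha=1/p$, the remainder is at most of order

$$\frac{s\bar B^2}{n}+\min\Big\{\frac{s\log p}{n},\ h\sqrt{\frac{\log p}{n}},\ h^2\Big\}.$$

This has the form of the minimax transfer rate of Li et al. (2022), although no source sample or source model is assumed.

**Corollary 1.** *In Theorem 2, suppose that $|J(\beta_0)|\le s$ and $t=t_s>0$. On the same event,*

$$\frac1n\|\mathbb X(\hat\beta^t-\beta_0)\|_2^2\le\frac{\mathcal E(\hat\beta^t)}{\delta}\le\frac{784\Psi_s}{n\delta^2\kappa^4},\qquad \|\hat\beta^t-\beta_0\|_1\le\frac{112}{\delta\kappa^3}\sqrt{\frac{s\Psi_s}{n}} .$$

### 3.2 Optimality

In this subsection the model is linear regression with standard normal errors, $\mathbb B=\mathbb R^p$ and $\|x_j\|_2=\sqrt n$. Thus $\mathcal E(\beta)=\|\mathbb X(\beta-\beta_0)\|_2^2/(2n)$. Let $\nu=\max_{j\ne k}|x_j^Tx_k|/n$.

Given $\bar B_1\ge\dots\ge\bar B_s\ge0$, let $\mathcal C$ be the class of nonrandom pairs $(\beta_0,\hat Y^{\rm p})$ with $|J(\beta_0)|\le s$ and $B_j\le\bar B_j$ for $j\le s$. Put

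$$a_j=\min\{\bar B_j,\sqrt{\log(ep/j)}\},\qquad\bar\Psi=\sum_{j\le s}a_j^2.$$

**Theorem 3.** *Suppose that $s\le p/64$, $\nu\le1/(32s)$ and $\nu\sum_{j\le s}a_j\le\bar B_s$. Every estimator $\hat\beta$ based on $(\mathbb X,Y,\hat Y^{\rm p})$ satisfies*

$$\sup_{\mathcal C}P\Big\{\mathcal E(\hat\beta)\ge\frac{\bar\Psi}{70n}\Big\}\ge\frac13 .$$

For orthogonal designs the theorem covers every sequence $(\bar B_j)$. The conditions on $\nu$ also allow $p\gg n$. They imply $\kappa^2(s,3)\ge1-16s\nu\ge1/2$. Hence (4), with $t$ computed from $(\bar B_j)$, matches the lower bound up to a constant for each fixed $\alpha$.

The next result shows that a finer analysis of pLASSO could not have given (6).

**Theorem 4.** *Let $\mathbb X^T\mathbb X=nI$, $1\le s\le p^{1/4}$ and $p\to\infty$. There are an $s$-sparse $\beta_0$ and a nonrandom prior with $B_2=0$ such that, with probability tending to one,*

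$$\inf_{\lambda\ge0,\ \eta\ge0}\mathcal E(\hat\beta^{\lambda,\eta})\ge\frac{s\log p}{128n}.$$

In this example $\Psi_s\le\tau_1^2$, so cpLASSO has excess risk $O(\log p/n)$. The actual risks therefore differ by a factor of order at least $s$, even when pLASSO is tuned with knowledge of $\beta_0$.

### 3.3 Data-Driven Tuning

We return to generalized linear models. As in Theorem 1, the penalty level in Theorem 2 depends on the unknown errors of the prior. To remove this dependence, we use the grid

$$\mathcal T=\{\sigma2^l:\ l\in\mathbb Z,\ \sigma/(2\sqrt p)\le\sigma2^l\le64\tau_1\}.$$

Suppose first that there are $N\ge1$ priors, jointly independent of $Y$. Let $V^q$ and $\Psi_s^q$ refer to the $q$-th prior. For $0\le k\le p$, form $W^{q,k}$ from $V^q$ as follows. At the $k$ coordinates where $|V^q_j-U_j|$ is largest, replace $V^q_j$ by the multiple of $\sigma$ nearest to $U_j$. This is a discrete version of (2).

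We use two types of candidates $\beta_c$, each with a complexity $\rho_c$. The convention is that $k\tau_k^2=0$ when $k=0$.

- Type I: for all $q$, $k$ and $\sigma2^l\in\mathcal T$, take $\beta_c=\hat\beta(W^{q,k},\sigma2^l)$ and $\rho_c=[k\tau_k^2+\sigma^2\log\{N(2+|l|)\}]/\delta$.
- Type II: for all $t\in\mathcal T$, take $\beta_c=\hat\beta(U,t)$ and $\rho_c=\min_{1\le k\le p}\{k\tau_k^2/\delta+\tau_kh_k(\sqrt n\beta_c)\}$.

For a probability vector $\pi$ on the candidates, let $\beta_\pi=\sum_c\pi_c\beta_c$. Define $\hat\beta^{\rm A}=\beta_{\hat\pi}$, where $\hat\pi$ minimizes

$$Q(\pi)=nL(\beta_\pi;Y)+\frac\delta2\sum_c\pi_c\|\mathbb X(\beta_c-\beta_\pi)\|_2^2+4\sum_c\pi_c\rho_c .\tag{7}$$

This is the $Q$-aggregation criterion of Rigollet (2012) and Dai, Rigollet and Zhang (2012), which Li et al. (2022) apply after splitting the sample. The complexities above make splitting unnecessary. The procedure solves $O\{Np\log(3p/\alpha)\}$ convex problems. It uses neither $r$, $\kappa$, the sparsity, nor the errors of the priors.

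**Theorem 5.** *Assume Conditions A(ii), B and RE$(r,3)$, and let the priors be independent of $Y$. There is an absolute constant $C$ such that, with probability at least $1-2\alpha$,*

$$\mathcal E(\hat\beta^{\rm A})\le\min_{\substack{1\le q\le N\\1\le s\le r}}\ \inf_{\substack{\beta\in\mathbb B\\|J(\beta)|\le s}}\Big\{\mathcal E(\beta)+\frac{C}{n\delta\kappa^4}\Big[\Psi_s^q+\sigma^2\log\frac{N\log(16s)}{\alpha}\Big]\Big\}.$$

For one prior and fixed $\alpha$, adaptation adds a term of order $\log\log(16s)/n$ to (6).

A prior may also be computed from the current data, as when Jiang et al. (2016) refit a prior set of predictors. An upper bound on the sparsity is then enough for tuning, and in general it cannot be dispensed with.

**Theorem 6.**

*(a) Assume Conditions A, B and RE$(r,3)$, and let $|J(\beta_0)|\le s$ for a known $1\le s\le r$. Let $\hat t$ minimize $t+h_s(\sqrt n\hat\beta^t)/s$ over $\mathcal T$. With probability at least $1-\alpha$, for all $\hat Y^{\rm p}\in\mathbb R^n$,*

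$$\mathcal E(\hat\beta^{\hat t})\le C(\delta,\kappa)\,\frac{\Psi_s+\sigma^2}{n},$$

*where $C(\delta,\kappa)$ depends only on $\delta$ and $\kappa$.*

*(b) In the setting of Theorem 4, there is a randomized data-dependent prior with the following property. Let $P_0$ be the law of $(Y,\hat Y^{\rm p})$ when $\beta_0=0$ and this prior is used. Let $P^*_{\beta_0}$ be the law when the prior is exact, $\hat Y^{\rm p}=\mathbb X\beta_0$. Uniformly over estimators $\hat\beta$ based on $(\mathbb X,Y,\hat Y^{\rm p})$,*

$$P_0\Big\{\mathcal E(\hat\beta)\ge\frac{s\log p}{32n}\Big\}+\sup_{|J(\beta_0)|\le s}P^*_{\beta_0}\Big\{\mathcal E(\hat\beta)\ge\frac{s\log p}{32n}\Big\}\ge1-o(1).$$

In the two situations of part (b), Theorem 2 gives excess risks $O(\log p/n)$ and $0$, respectively. No single rule comes close to both when $s$ is large. Theorem 1 makes the same two promises as $\eta$ varies, so its best bound cannot be reached adaptively over all priors either.

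## 4 DISCUSSION

### 4.1 Summary

The value of prior information in sparse regression is described by the sum $\Psi_s$ of its truncated errors. A single weight cannot exploit this, whereas the coordinatewise weights in (2) can. Our upper bounds hold for generalized linear models. The lower bounds are proved only for Gaussian regression with orthogonal or weakly correlated predictors. We have not studied variable selection consistency or numerical performance.

### 4.2 Tuning Parameters

The rules in Section 3.3 take $\sigma$ as known, and (7) also uses $\delta$. The numerical constants have not been optimized. We do not know whether the iterated logarithm in Theorem 5 is necessary. Theorem 6(b) concerns rules that see only the prior predictions. It does not exclude a rule that knows how they were computed, such as cross validation that rebuilds the prior in each fold.

### 4.3 cpLASSO, pLASSO, and Transfer Learning

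As in the theory of pLASSO, we measure the error of the prior by its inner products with the predictors. Under strong correlation, one wrong coefficient can enlarge many of these. Transfer learning measures error in the coefficients, so neither kind of guarantee contains the other. The two can be combined, because Theorem 2 accepts the fitted values of any preliminary method as its prior.

## 5 APPENDIX

Write $Z=\mathbb X/\sqrt n$, $\gamma=\sqrt n\beta$ and $f(\gamma)=n\mathcal E(\beta)$, and let $\|\cdot\|$ be the Euclidean norm. Up to an additive constant, $n$ times the criterion in (1) is

$$f(\gamma)-\zeta^T\gamma+t\|\gamma\|_1,\qquad\zeta=w-T.\tag{A.1}$$

Put $g=U-T=Z^T\varepsilon$ and $\xi=V-T$, so that $D=\xi-g$. By Lemma 1 in Section 5.6, the event

$$\Omega=\{|g|_{(j)}\le\tau_j\text{ for all }j\}$$

has probability at least $1-\alpha$. Since $\ell_k>1$ and $\sum_{j\le k}\log(k/j)\le k$, we have $\sum_{j\le k}\tau_j^2\le2k\tau_k^2$. Hence $\|g\|_{(k)}^2\le2k\tau_k^2$ on $\Omega$. We also use the elementary inequality

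$$|v+v'|_{(i+j-1)}\le|v|_{(i)}+|v'|_{(j)}.\tag{A.2}$$

Call $t$ *$s$-admissible for $\zeta$* if $t\ge4\|\zeta\|_\infty$, or if $s\ge1$ and $t\ge8\|\zeta\|_{(s)}/(\kappa\sqrt s)$.

### 5.1 Proofs of Theorem 2 and Corollary 1

We work on $\Omega$, which does not involve the prior. Since $2\lceil k/2\rceil-1\le k$, (A.2) gives

$$|D|_{(k)}\le B_{\lceil k/2\rceil}+\tau_{\lceil k/2\rceil}.\tag{A.3}$$

At the coordinate $j$ of rank $k$, definition (2) therefore yields

$$|W_j-U_j|\le\tau_{\lceil k/2\rceil},\qquad |W_j-V_j|=\big(|D|_{(k)}-\tau_{\lceil k/2\rceil}\big)_+\le B_{\lceil k/2\rceil}.$$

Both bounds are nonincreasing in $k$. So they also bound $|W-U|_{(k)}$ and $|W-V|_{(k)}$, respectively.

Let $\zeta=W-T$ and $i=\lceil k/3\rceil$, so that $3i-2\le k$. Applying (A.2) to $\zeta=(W-U)+g$ and to $\zeta=(W-V)+\xi$ gives

$$|\zeta|_{(k)}\le|W-U|_{(2i-1)}+|g|_{(i)}\le2\tau_i,\qquad |\zeta|_{(k)}\le|W-V|_{(2i-1)}+|\xi|_{(i)}\le2B_i .$$

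Each $i$ arises from at most three values of $k$. Consequently,

$$\|\zeta\|_\infty\le2\min(B_1,\tau_1),\qquad\|\zeta\|_{(s)}^2\le12\Psi_s .$$

As $8\sqrt{12}<28$, every $t\ge t_s$ is $s$-admissible for $\zeta$. Lemma 3 gives existence and (4), and (6) follows. The level $8\min(B_1,\tau_1)$ is $s$-admissible for all $0\le s\le r$, so Lemma 3 with $s=|J(\beta)|$ gives (5).

For Corollary 1, take $\beta=\beta_0$ in (4). Then use $f(\gamma)\ge\delta\|Z(\gamma-\gamma_0)\|^2$, which follows from Condition B and $\nabla f(\gamma_0)=0$. ∎

### 5.2 Proof of Theorem 3

We may assume $\bar\Psi>0$. Let $p_j=\lfloor p/(2\sqrt{js})\rfloor$ for $j\le s$. Then $\sum_jp_j\le p$. Also $p/(2\sqrt{js})\ge4\sqrt{p/j}\ge32$, so

$$p_j\ge32,\qquad\log p_j\ge\tfrac12\log(ep/j)\ge\tfrac12a_j^2 .$$

Choose disjoint blocks of coordinates of sizes $p_1,\dots,p_s$. Let $\Gamma$ consist of the vectors that equal $a_j/2$ at one position of block $j$, for each $j$, and vanish elsewhere. Take $\hat Y^{\rm p}=0$. For $\gamma_0\in\Gamma$ we have $\xi=-Z^TZ\gamma_0$, and hence

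$$B_j\le a_j/2+\nu\|\gamma_0\|_1\le a_j/2+\bar B_s/2\le\bar B_j,\qquad j\le s.$$

All these pairs thus belong to $\mathcal C$.

Draw the $s$ positions independently and uniformly. Given $\hat\gamma=\sqrt n\hat\beta$, let $\tilde\gamma$ minimize $\|Z(\gamma-\hat\gamma)\|$ over $\Gamma$. Condition on the positions outside block $j$. Each possible law of $Y$ has Kullback–Leibler divergence $a_j^2/8$ from the law with block $j$ set to zero. The mutual information between $Y$ and the position in block $j$ is therefore at most $a_j^2/8\le\frac14\log p_j$. By Fano's inequality, $\tilde\gamma$ misses this position with probability at least

$$1-\frac14-\frac{\log2}{\log32}>\frac12.$$

A miss in block $j$ contributes $a_j^2/2$ to $\|\tilde\gamma-\gamma_0\|^2$. This variable thus lies in $[0,\bar\Psi/2]$ and has mean at least $\bar\Psi/4$. So it is at least $\bar\Psi/8$ with probability at least $1/3$. Since $\tilde\gamma-\gamma_0$ is $2s$-sparse, on this event

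$$2n\mathcal E(\hat\beta)=\|Z(\hat\gamma-\gamma_0)\|^2\ge\frac14\|Z(\tilde\gamma-\gamma_0)\|^2\ge\frac{1-2s\nu}{4}\cdot\frac{\bar\Psi}{8}\ge\frac{15\bar\Psi}{512}\ge\frac{\bar\Psi}{35}.$$

The supremum over $\mathcal C$ is at least the average over $\Gamma$. ∎

### 5.3 Proof of Theorem 4

Let $\Lambda=\log p$, $A=2\sqrt{s\Lambda}$ and $J=\{1,\dots,s\}$. Let $\gamma_0$ equal $A$ on $J$ and zero elsewhere. Take $\hat Y^{\rm p}=ZV$, where $V$ agrees with $\gamma_0$ except that $V_p=A$. Then $B_2=0$. With $\vartheta=\eta/(1+\eta)$, the rescaled pLASSO estimator $\hat\gamma$ is obtained by soft thresholding $(1-\vartheta)(\gamma_0+g)+\vartheta V$ at a level $t\ge0$.

The $g_j$ are independent standard normal variables. With probability tending to one,

- $\|g_J\|\le\sqrt{s\Lambda}/8$ and $|g_p|\le\sqrt\Lambda$;
- at least $s$ indices $j\in\{s+1,\dots,p-1\}$ have $|g_j|\ge\sqrt\Lambda$.

The first statement follows from Markov's inequality. The count in the second is binomial with mean of order $\sqrt{p/\Lambda}$, which is of larger order than $p^{1/4}$. On this event, consider any $(\vartheta,t)$.

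If $t\ge\sqrt\Lambda/4$, then $A-\hat\gamma_j\ge\sqrt\Lambda/4-|g_j|$ for $j\in J$. Thus $\|\hat\gamma-\gamma_0\|\ge\sqrt{s\Lambda}/4-\|g_J\|\ge\sqrt{s\Lambda}/8$.

If $t<\sqrt\Lambda/4$ and $\vartheta\le1/2$, then at least $s$ coordinates outside $J$ have $|\hat\gamma_j|\ge\sqrt\Lambda/4$.

If $t<\sqrt\Lambda/4$ and $\vartheta>1/2$, then $\hat\gamma_p\ge\sqrt{s\Lambda}-\frac34\sqrt\Lambda\ge\sqrt{s\Lambda}/4$.

In each case $2n\mathcal E(\hat\beta^{\lambda,\eta})=\|\hat\gamma-\gamma_0\|^2\ge s\Lambda/64$. ∎

### 5.4 Proof of Theorem 5

We condition on the priors, which leaves the law of $\varepsilon$ unchanged. The difficulty is that the candidates depend on $Y$. Steps 1 and 2 show that $\rho_c$ pays for this dependence. Step 3 analyzes (7), and Step 4 exhibits a good candidate.

Let $\omega(k)=k\ell_k$, with $\omega(0)=0$. The function $x\log\{3p/(x\alpha)\}$ is increasing and concave on $[0,p]$, so $\omega(|J\cup J'|)\le\omega(|J|)+\omega(|J'|)$. For $m,k\ge1$ we have $\omega(m)=m\ell_k+m\log(k/m)$. Hence, for $m\ge0$ and $k\ge1$,

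$$\omega(m)\le m\ell_k+k .\tag{A.4}$$

#### 5.4.1 Step 1: A nonrandom list containing the Type I candidates

Let $\mathcal W_{q,k}$ be the set of vectors $w$ for which there is a set $H$ of size $k$ with

$$w_{H^c}=V^q_{H^c},\qquad w_H\in(\sigma\mathbb Z)^H,\qquad\|w_H-T_H\|^2\le4k\tau_k^2 .$$

On $\Omega$ we have $W^{q,k}\in\mathcal W_{q,k}$, because $\sqrt{2k}\,\tau_k+\sigma\sqrt k/2\le2\sqrt k\,\tau_k$.

For every real $x$, $\sum_{z\in\mathbb Z}e^{-(z-x)^2}\le1+\sqrt\pi<3$. A given $H$ therefore allows at most $3^ke^{4\omega(k)}$ vectors. Both $3^k$ and $\binom pk$ are at most $e^{\omega(k)}$, so $|\mathcal W_{q,k}|\le e^{6\omega(k)}$.

Form a list with one entry $a=\sqrt n\hat\beta(w,\sigma2^l)$ for each $q$, $k$, $w\in\mathcal W_{q,k}$ and $\sigma2^l\in\mathcal T$ for which the minimizer exists. Give this entry the weight

$$x(a)=7\omega(k)+2\log(2+|l|)+\log N .$$

Add the entry $a=0$ with weight $0$. The list is nonrandom, and

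$$\sum_ae^{-x(a)}\le1+\sum_{k\ge0}e^{-k}\sum_{l\in\mathbb Z}(2+|l|)^{-2}<3 .$$

#### 5.4.2 Step 2: Control of the noise

Let $\Pi$ be an orthogonal projection of rank $m$, and let $G$ be a standard normal vector independent of $\varepsilon$. Condition A(ii) gives

$$Ee^{\|\Pi\varepsilon\|^2/\sigma^2}=Ee^{\sqrt2\,\varepsilon^T\Pi G/\sigma}\le Ee^{\|\Pi G\|^2/4}=2^{m/2}.$$

For entries $a,a'$ and a set $J$, apply this to the span of $Z(a-a')$ and the columns of $Z$ in $J$. Note that $\sum_Je^{-2\omega(|J|)}<2$. By Markov's inequality and a union bound, there is an event $\Omega'$ of probability at least $1-\alpha$ on which all these projections satisfy

$$\|\Pi\varepsilon\|^2/\sigma^2\le x(a)+x(a')+2\omega(|J|)+\tfrac12(|J|+1)\log2+\log(18/\alpha).$$

For $v$ in the range of $\Pi$, we have $\varepsilon^Tv-\frac\delta2\|v\|^2\le\|\Pi\varepsilon\|^2/(2\delta)$. So on $\Omega'$, for all $a,a'$ and all $d\in\mathbb R^p$, the vector $v=Z(a-a'+d)$ satisfies

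$$\varepsilon^Tv-\frac\delta2\|v\|^2\le\frac{\sigma^2}{2\delta}\{x(a)+x(a')+3\omega(|J(d)|)\}+\Delta,\qquad\Delta=\frac{\sigma^2}{2\delta}\log\frac{26}{\alpha}.\tag{A.5}$$

From now on, fix the data in $\Omega\cap\Omega'$. Each rescaled candidate is $\gamma_c=a_c+d_c$ with $a_c$ in the list. For Type I we take $d_c=0$, and then $\sigma^2x(a_c)/(2\delta)\le4\rho_c$. For Type II we take $a_c=0$.

To handle Type II we use random sparsification, a device of Maurey that Barron et al. (2008) applied to penalized likelihood. Let $k$ attain the minimum in $\rho_c$, and put $h=h_k(d_c)$ and $\theta=\tau_k/\delta$. Define a random vector $\tilde d_c$ as follows. Keep the $k$ largest entries of $d_c$ and all entries of absolute value at least $\theta$. Independently replace every other entry $z$ by $\theta\operatorname{sign}(z)$ with probability $|z|/\theta$, and by $0$ otherwise. With $\tilde E$ denoting expectation over this randomization,

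$$\tilde E\tilde d_c=d_c,\qquad\tilde E\|Z(\tilde d_c-d_c)\|^2\le\theta h,\qquad\tilde E|J(\tilde d_c)|\le k+h/\theta .$$

By (A.4),

$$\frac\delta2\tilde E\|Z(\tilde d_c-d_c)\|^2+\frac{3\sigma^2}{2\delta}\tilde E\omega(|J(\tilde d_c)|)\le\frac{\tau_kh}{2}+\frac{3k\tau_k^2}{\delta}+\frac{3\tau_kh}{2}\le3\rho_c .$$

Set $\tilde d_c=0$ for Type I. Apply (A.5) with $a_c$, $a_{c'}$ and $d=\tilde d_c-\tilde d_{c'}$, using independent randomizations, and take $\tilde E$. For all candidates $c,c'$ we obtain

$$\varepsilon^TZ(\gamma_c-\gamma_{c'})-\frac\delta2\|Z(\gamma_c-\gamma_{c'})\|^2\le4\rho_c+4\rho_{c'}+\Delta .\tag{A.6}$$

#### 5.4.3 Step 3: Aggregation

Fix a candidate $\gamma_*$, with complexity $\rho_*$ and vertex $\pi_*$ of the simplex. The function $Q(\pi)-\frac\delta2\|Z\gamma_\pi\|^2$ equals $nL(\beta_\pi;Y)-\delta\|Z\gamma_\pi\|^2$ plus a linear function of $\pi$. It is convex by Condition B. The optimality of $\hat\pi$ thus implies

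$$Q(\pi_*)\ge Q(\hat\pi)+\frac\delta2\|Z(\gamma_{\hat\pi}-\gamma_*)\|^2 .$$

Now $nL(\beta;Y)$ equals $f(\gamma)-\varepsilon^TZ\gamma$ up to a constant. Also,

$$\sum_c\hat\pi_c\|Z(\gamma_c-\gamma_{\hat\pi})\|^2+\|Z(\gamma_{\hat\pi}-\gamma_*)\|^2=\sum_c\hat\pi_c\|Z(\gamma_c-\gamma_*)\|^2 .$$

Combining these facts with (A.6) gives

$$\begin{aligned}f(\gamma_{\hat\pi})&\le f(\gamma_*)+4\rho_*+\sum_c\hat\pi_c\Big\{\varepsilon^TZ(\gamma_c-\gamma_*)-\frac\delta2\|Z(\gamma_c-\gamma_*)\|^2-4\rho_c\Big\}\\&\le f(\gamma_*)+8\rho_*+\Delta .\end{aligned}\tag{A.7}$$

#### 5.4.4 Step 4: Choice of a candidate

Fix $q$, $s$ and $\gamma\in\sqrt n\,\mathbb B$ with $|J(\gamma)|\le s$. We drop the index $q$.

*Case 1: $B_s\ge\tau_s$.* Here $\Psi_s\ge s\tau_s^2$. Let $t$ be the smallest grid point that is at least $32\min(\tau_1,\tau_s/\kappa)$. Then $32\tau_s\le t\le64\tau_s/\kappa$. Since $\|g\|_\infty\le\tau_1$ and $\|g\|_{(s)}\le\sqrt{2s}\,\tau_s$, this $t$ is $s$-admissible for $g$.

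Let $\gamma_*$ be the Type II candidate at $t$. We have $h_s(\gamma_*)\le\|\gamma_*-\gamma\|_1$ and $8\tau_s\le t/4$. Lemma 3 then gives

$$f(\gamma_*)+8\rho_*\le f(\gamma)+\frac{st^2}{\delta\kappa^2}+\frac{8s\tau_s^2}{\delta}\le f(\gamma)+\frac{4104\Psi_s}{\delta\kappa^4}.$$

*Case 2: $B_s<\tau_s$.* Let $m$ be the largest $j<s$ with $B_j\ge\tau_j$, or $0$ if there is none. Put $k=\min(2m,p)$. Then $k\tau_k^2\le2m\tau_m^2\le2\Psi_s$. Let $H$ be the set of $k$ replaced coordinates, and let $\zeta=W^k-T$.

If $i\notin H$, then $k=2m<p$, and (A.3) gives

$$|D_i|\le|D|_{(2m+1)}\le B_{m+1}+\tau_{m+1}\le2\tau_{m+1}.$$

Hence $|\zeta_i|=|\xi_i|\le2\tau_{m+1}+|g_i|$. The $j$-th largest absolute entry of $\zeta_{H^c}$ is therefore at most $3\tau_j$ for $j\le m$. It is always at most $B_j$, and $B_j<\tau_j$ for $m<j\le s$. So it is at most $3\min(B_j,\tau_j)$ for all $j\le s$. On $H$ we use Step 1 and $|\zeta_i|\le\tau_1+\sigma/2$. Together these give

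$$\|\zeta\|_{(s)}^2\le4k\tau_k^2+9\Psi_s\le17\Psi_s,\qquad\|\zeta\|_\infty\le3\tau_1 .$$

Let $t=\sigma2^l$ be the smallest grid point that is at least

$$\max\Big\{\frac{\sigma}{\sqrt s},\ \min\Big(12\tau_1,\ \frac{33}{\kappa}\sqrt{\frac{\Psi_s}{s}}\Big)\Big\}.$$

It is $s$-admissible for $\zeta$, since $8\sqrt{17}<33$. It also satisfies $st^2\le4\sigma^2+4356\Psi_s/\kappa^2$. If $l>0$, then $\sigma^2\log(2+l)\le t^2$. If $l\le0$, then $2+|l|\le2+\frac12\log_2s\le\log(16s)$. For the Type I candidate $\gamma_*$ at $(q,k,l)$, Lemma 3 gives

$$f(\gamma_*)+8\rho_*\le f(\gamma)+\frac{st^2}{\delta\kappa^2}+\frac8\delta\big[2\Psi_s+t^2+\sigma^2\log\{N\log(16s)\}\big].$$

In both cases, (A.7) and $\log\log16>1$ yield the stated bound on $\Omega\cap\Omega'$. ∎

### 5.5 Proof of Theorem 6

*Part (a).* We work on $\Omega$, with $\zeta=W-T$. Let $\bar t$ be the smallest grid point that is at least $t_s$. By Section 5.1 it is $s$-admissible for $\zeta$. Also $s\bar t^2\le3136\Psi_s/\kappa^2+\sigma^2$.

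Lemma 3 with $\gamma=\gamma_0$ gives $h_s(\sqrt n\hat\beta^{\bar t})\le4s\bar t/(\delta\kappa^2)$. Put $A=1+4/(\delta\kappa^2)$ and $\hat\gamma=\sqrt n\hat\beta^{\hat t}$. The definition of $\hat t$ implies $\hat t\le A\bar t$ and $h_s(\hat\gamma)\le As\bar t$.

For $u=\hat\gamma-\gamma_0$ we have $h_{2s}(u)\le h_s(\hat\gamma)$. By Lemma 2,

$$\|u\|_1\le2\sqrt s\,\|u\|_{(s)}+h_{2s}(u)\le\kappa^{-1}(2\sqrt s\,\|Zu\|+3As\bar t).$$

Now use (A.9) at the level $\hat t$ and (A.8) at the level $\bar t$:

$$f(\hat\gamma)+\delta\|Zu\|^2\le(A+\tfrac14)\bar t\,\|u\|_1+\tfrac18\bar t\sqrt s\,\|Zu\|\le A'(\bar t\sqrt s\,\|Zu\|+s\bar t^2).$$

Here $A'$ depends only on $\delta$ and $\kappa$. Maximizing over $\|Zu\|$ gives $f(\hat\gamma)\le\{A'+A'^2/(4\delta)\}s\bar t^2$, as required.

*Part (b).* We use a sparse mixture of the kind standard in signal detection (Ingster and Suslina, 2003). Take $s$ disjoint blocks of size $p'=\lfloor p/s\rfloor\ge p^{3/4}/2$. Let $\gamma$ equal $a=\frac12\sqrt{\log p}$ at one position of each block, chosen independently and uniformly, and zero elsewhere. Let $P_1$ be the law of $(Y,\hat Y^{\rm p})=(Z\gamma+\varepsilon,Z\gamma)$. It is a mixture of laws $P^*_{\beta_0}$.

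Under $P_0$, let $Y=\varepsilon$ and draw $\hat Y^{\rm p}$ from its conditional law given $Y$ under $P_1$. The two laws share this conditional distribution. Their total variation distance therefore equals that of their $Y$-marginals. With $\gamma'$ an independent copy of $\gamma$, the $\chi^2$ divergence of the marginals is

$$Ee^{\gamma^T\gamma'}-1=\Big(1+\frac{e^{a^2}-1}{p'}\Big)^s-1\le\exp(2p^{-1/4})-1\to0 .$$

It follows that

$$P_0(\|\hat\gamma\|\ge a\sqrt s/2)+P_1(\|\hat\gamma\|<a\sqrt s/2)\ge1-o(1).$$

On each of these events, $\hat\gamma$ is at distance at least $a\sqrt s/2$ from the true parameter. The excess risk is then at least $a^2s/(8n)=s\log p/(32n)$. ∎

### 5.6 Three Lemmas

**Lemma 1.** *Under Condition A, $P(\Omega)\ge1-\alpha$.*

*Proof.* Bernstein's inequality (van der Vaart and Wellner, 1996, Lemma 2.2.11) states the following. If independent centered variables satisfy $E|S_i|^m\le m!c^{m-2}v_i/2$ for $m\ge2$, and $\sum_iv_i\le v$, then

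$$P\Big(\Big|\sum_iS_i\Big|>x\Big)\le2\exp\{-x^2/(2v+2cx)\}.$$

Under A(i), it applies to $g_j$ with $v=2M^2$ and $c=MK/\sqrt n$. Since $\sigma^2\ge8M^2+4MK\sigma$, we get $P(|g_j|>\sigma\sqrt y)\le2e^{-2y}$ for $0\le y\le n$. Thus $G_j=\min(g_j^2/\sigma^2,n)$ satisfies $Ee^{G_j}\le1+\int_0^\infty2e^{-y}\,dy=3$.

By Markov's inequality, $\sum_je^{G_j}<3p/\alpha$ with probability at least $1-\alpha$. On this event, the $k$-th largest $G_j$ is less than $\ell_k\le n$ for every $k$. The truncation is then inactive, and $\Omega$ holds. Under A(ii) the same tail bound holds for all $y\ge0$, and no truncation is needed. ∎

The next lemma uses Maurey's sampling argument; compare the transfer principle of Oliveira (2016).

**Lemma 2.** *Assume RE$(r,3)$. For $1\le s\le r$ and all $u\in\mathbb R^p$,*

$$\kappa\|u\|_{(s)}\le\|Zu\|+h_{2s}(u)/\sqrt s .$$

*If $0\le s\le r$ and $t$ is $s$-admissible for $\zeta$, then for all $u$,*

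$$\zeta^Tu\le\frac t4\|u\|_1+\frac{t\sqrt s}{8}\|Zu\|.\tag{A.8}$$

*Proof.* Let $I$ index the $\min(2s,p)$ largest absolute entries of $u$, and let $h=h_{2s}(u)$. If $h=0$, put $v=0$. Otherwise, let $v$ be the average of $s$ independent vectors, each equal to $h\operatorname{sign}(u_j)$ times the $j$-th unit vector with probability $|u_j|/h$, $j\notin I$. Then $u'=u_I+v$ has mean $u$, and $E\|Zu'\|^2\le\|Zu\|^2+h^2/s$.

The vector $u'$ has at most $3s$ nonzero entries. It therefore lies in the cone of Condition RE, with $J$ the set of its $s$ largest absolute entries. Hence $\|Zu'\|\ge\kappa\|u'\|_{(s)}\ge\kappa\|u\|_{(s)}$, which proves the first claim.

Inequality (A.8) is immediate if $t\ge4\|\zeta\|_\infty$. Otherwise, it follows from

$$\zeta^Tu\le\sum_j|\zeta|_{(j)}|u|_{(j)}\le\|\zeta\|_{(s)}\Big(\|u\|_{(s)}+\frac{\|u\|_1}{\sqrt s}\Big)\le\frac{\|\zeta\|_{(s)}}{\kappa}\Big(\|Zu\|+\frac{2\|u\|_1}{\sqrt s}\Big).\qquad∎$$

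In the last lemma, the leading constant one comes from the first-order optimality condition, as in Koltchinskii, Lounici and Tsybakov (2011) and van de Geer (2016). The vector $w$ need not lie in the range of $\mathbb X^T$.

**Lemma 3.** *Assume Conditions B and RE$(r,3)$. Let $0\le s\le r$, and let $t$ be $s$-admissible for $\zeta$. Then (A.1) has a minimizer $\hat\gamma$ over $\sqrt n\,\mathbb B$. For every $\gamma\in\sqrt n\,\mathbb B$ with $|J(\gamma)|\le s$,*

$$f(\hat\gamma)+\frac t4\|\hat\gamma-\gamma\|_1\le f(\gamma)+\frac{st^2}{\delta\kappa^2}.$$

*Proof.* Condition B and Taylor's formula give, for $\gamma,\gamma'\in\sqrt n\,\mathbb B$,

$$f(\gamma)\ge f(\gamma')+\nabla f(\gamma')^T(\gamma-\gamma')+\delta\|Z(\gamma-\gamma')\|^2 .$$

If $t=0$, then $\zeta=0$ and $\gamma_0$ is a minimizer. If $t>0$, take $\gamma'=\gamma_0$ and $v=\gamma-\gamma_0$. By (A.8), the criterion (A.1) is at least a constant plus

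$$\delta\|Zv\|^2-\tfrac18t\sqrt s\,\|Zv\|+\tfrac34t\|v\|_1 .$$

This tends to infinity with $\|v\|_1$, so a minimizer exists.

For any $t\ge0$, admissible or not, let $\hat\gamma$ be a minimizer and put $u=\hat\gamma-\gamma$. First-order optimality gives $\nabla f(\hat\gamma)^Tu\le\zeta^Tu+t(\|\gamma\|_1-\|\hat\gamma\|_1)$. Together with the first display at $\gamma'=\hat\gamma$, this yields

$$f(\hat\gamma)-f(\gamma)+\delta\|Zu\|^2\le\zeta^Tu+t(\|\gamma\|_1-\|\hat\gamma\|_1).\tag{A.9}$$

Let $J=J(\gamma)$, so that $\|\gamma\|_1-\|\hat\gamma\|_1\le\|u_J\|_1-\|u_{J^c}\|_1$. For admissible $t$, (A.8) and (A.9) give

$$f(\hat\gamma)-f(\gamma)+\frac t4\|u\|_1+\delta\|Zu\|^2\le\frac{t\sqrt s}{8}\|Zu\|+\frac t2\big(3\|u_J\|_1-\|u_{J^c}\|_1\big).$$

If the last bracket is positive, Condition RE bounds it by $3\sqrt s\,\|Zu\|/\kappa$. In every case, the right side is at most

$$\frac{13t\sqrt s}{8\kappa}\|Zu\|\le\delta\|Zu\|^2+\frac{st^2}{\delta\kappa^2}.\qquad∎$$
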